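# Global projection onto chains of quadrics in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection onto a set of trajectories $(x_1,\dots,x_T)$ in $\mathbb R^n$ whose consecutive states satisfy $m$ arbitrary quadratic equations or inequalities. An example is the feasible set of the dynamic economic dispatch problem with losses, which is the intersection of a polytope and a Cartesian product of quadrics. We give a randomized approximation scheme with a global guarantee. If the true projection moves each state by at most $r$, the scheme finds a trajectory that is no farther from the given point than the true projection, and that lies within distance $\varepsilon r$ of every constraint. For fixed $\varepsilon$, the arithmetic cost is polynomial in $m$, nearly cubic in $n$ and nearly linear in $T$. No convexity, transversality or conditioning is assumed. The proof shows that every feasible trajectory can be rerouted, with a small loss of feasibility, through precomputed points whose number does not depend on $n$. We also prove that the degree of the polynomial in $m$ must grow at least like $\varepsilon^{-2}$, under the exponential time hypothesis.

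## 1 Introduction

This paper is about projecting a point onto the intersection of many quadratic constraints that are arranged along a time axis. Van Hoorebeeck, Absil and Papavasiliou [1] meet this problem in power systems. The production of $n$ generators must lie on a quadric in each of $T$ periods, and ramping inequalities tie each period to the next. They compute the exact projection onto one central quadric from a secular equation, and use it inside alternating projections and Douglas–Rachford splitting. These methods work well in their experiments. The available guarantees, however, are local or concern stationary points, and four of their five methods miss the feasible set in a planar example.

The known global methods are exponential in at least one parameter. Algebraic algorithms are polynomial when the *total* number of quadratic constraints is fixed [6, 10, 19], which excludes long horizons. Dynamic programming on a grid, like the treewidth-based formulations of [11], handles long horizons but is exponential in $n$. The semidefinite relaxation is polynomial, but it admits no data-independent quality bound for indefinite constraints [20]. Approximate solvability of many quadratic constraints has been studied in terms of residuals [7, 15], and a dimension-free bound of this type underlies recent work on pure-state consistency [18]. These works do not treat a horizon.

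We show that both exponential dependences can be removed at once. Theorem 3.2 gives an algorithm of expected cost
$$
(2m/\varepsilon)^{O(1/\varepsilon^3)}\; T\log^3 T\;\, n^3\log(2n).
$$
With high probability, its output is at least as close to the given point as any feasible trajectory that moves each state by at most $r$. The output is within Euclidean distance $\varepsilon r$ of each constraint in each period, so the tolerance does not grow with $T$. To our knowledge, no guarantee of this kind was known with a cost polynomial in $n$, $m$ and $T$.

The proof has two parts. The first (Section 2) concerns an arbitrary intersection of quadratic sets. We replace the iterate of a projection method by a Gaussian vector, and extend the secular equation of [1] to such vectors. This gives a random walk with a substitute for Fejér monotonicity: for every solution $x^*$, the expectation of $\exp(-\|x^*-u\|^2/2\sigma)$ grows geometrically along the iterates $u$. The growth continues until the walk finds a Gaussian vector whose samples are joined to $x^*$ by a nearly feasible arc. A sample can be far from $x^*$, and this is why the probability of success does not depend on the dimension.

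The second part (Section 3) uses these arcs to deform an unknown optimal trajectory slowly in time, so that it passes through sampled points. A shortest path computation then solves the problem. Section 4 shows that the form of the guarantee is largely forced.

Several ingredients have precedents. Gaussian rounding of semidefinite relaxations is classical [20, 22], and Barvinok and Rudelson [8] observe that well-spread relaxed solutions are the useful ones. Our alternative between a small covariance and a better guess for the mean follows an idea of Cheng, Diakonikolas and Ge [14] in robust statistics. Related ideas are reweighting [5], eigenvector branching [2] and stochastic localization [17]. We use matrix multiplicative weights [4] as a subroutine. Rerouting an optimum through "portals" before applying dynamic programming comes from Arora's work in fixed dimension [3].

## 2 Sampling near an intersection of quadrics

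### 2.1 Problem formulation

A *quadratic set* is a nonempty set of the form $\{\Psi\le0\}$ or $\{\Psi=0\}$, where
$$\Psi(x)=x^\top Bx+b^\top x+c$$
and $B$ is any symmetric matrix. Half-spaces, affine subspaces, balls and all quadrics are quadratic sets. By the intermediate value theorem, the distance to $\{\Psi=0\}$ is the larger of the distances to $\{\Psi\le0\}$ and $\{-\Psi\le0\}$. After doubling the number of sets, we may therefore work with inequalities only.

In this section, we are given sets $S_i=\{\Psi_i\le0\}\subseteq\mathbb R^N$ for $i=1,\dots,p$, and we write
$$\operatorname{gap}(x)=\max_i\operatorname{dist}(x,S_i).$$
This function is $1$-Lipschitz. A small gap is a stronger requirement than small residuals. For example, $(0,1)$ violates $x_1^2+10^{-12}x_2^2\le10^{-14}$ by less than $10^{-12}$, but is at distance $0.9$ from that set.

We are also given a ball or a product of balls $C\ni0$, of diameter at most $R$, and a tolerance $0<\delta\le R$. A *target* is a point $x^*\in C$ with $\operatorname{gap}(x^*)\le\delta$. Targets appear only in the analysis. We fix
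$$
\Lambda=\ln\frac{200\,pR^4}{\delta^4},\qquad \sigma=\frac{\delta^2}{14\Lambda},\qquad \zeta=\frac{\delta^2}{2R},\qquad J=\Big\lceil\frac{4R^4\ln(N+1)}{\sigma^2}\Big\rceil .
$$

Costs are counted in real arithmetic, with elementary functions and random samples at unit cost. As in [1], symmetric eigendecompositions and scalar secular problems are regarded as solved exactly, and we charge $O(N^3)$ for each. Every secular problem below involves an explicit monotone or concave rational function. The distance to a single quadratic set is available at the same cost [1, 21].

### 2.2 The secular equation of a Gaussian vector

Fix one set $S=\{\Psi\le0\}$, and let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $B$. For $\mu$ in the interval $M=\{\mu\ge0: I+2\mu B\succeq0\}$, define
$$\varphi_\mu(x)=\min_z\ \|x-z\|^2+\mu\Psi(z).$$
The minimizer is $z_\mu(x)=x-e_\mu(x)$, where $e_\mu(x)=\frac\mu2(I+\mu B)^{-1}\nabla\Psi(x)$. Taking $z\in S$ gives
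$$\varphi_\mu(x)\le\operatorname{dist}(x,S)^2. \tag{1}$$
The function $\varphi_\mu$ is quadratic, with gradient $2e_\mu$:
$$\varphi_\mu(u+w)=\varphi_\mu(u)+2e_\mu(u)^\top w+w^\top A_\mu w,\qquad A_\mu=I-(I+\mu B)^{-1}. \tag{2}$$
Since $I+\mu B\succeq I/2$, we have $\|A_\mu\|\le1$, however badly $B$ is conditioned.

Let $X\sim\mathcal N(u,\Sigma)$, where $\Sigma$ may be singular, and put $\alpha_j=\frac14\mathbb E\,(v_j^\top\nabla\Psi(X))^2$. We consider
$$
\begin{aligned}
G(\mu)&=\mathbb E\,\varphi_\mu(X)=\varphi_\mu(u)+\langle A_\mu,\Sigma\rangle=\mu\,\mathbb E\Psi(X)-\sum_j\frac{\alpha_j\mu^2}{1+\mu\lambda_j},\\
D(\mu)&=\mathbb E\|e_\mu(X)\|^2=\sum_j\frac{\alpha_j\mu^2}{(1+\mu\lambda_j)^2},\qquad f(\mu)=\mathbb E\,\Psi(z_\mu(X)).
\end{aligned}
$$
The function $G$ is concave and $G(0)=0$. By definition $G=D+\mu f$, and differentiation gives $G-\mu G'=D$. Hence $f=G'$. For $\Sigma=0$, $f$ is the secular function of [1]. Finally, let
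$$\Delta(u,\Sigma)=\sup_{\mu\in M}G(\mu),$$
which is nonnegative, and finite by (1). We write $\Delta_i$ when $S=S_i$.

**Proposition 2.1.** *Let $\Delta=\Delta(u,\Sigma)$.*

1. *If $\Delta>\theta>0$, the smallest solution $\mu\in M$ of $G(\mu)=\theta$ satisfies $\|e_\mu(u)\|^2\le\theta$.*
2. *Every $\mu\in M$ satisfies $\|e_\mu(u)\|^2\le3(2\Delta-G(\mu))$.*
3. *If $\mu'\le\mu$ are in $M$, then $\|e_\mu(u)-e_{\mu'}(u)\|^2\le\|e_\mu(u)\|^2-\|e_{\mu'}(u)\|^2$.*

*Proof.* Since $e_\mu$ is affine, $\|e_\mu(u)\|^2\le D(\mu)$. At the first crossing of the level $\theta$ we have $G'\ge0$, so $D\le G=\theta$. This proves the first claim.

For the second, $\mu\lambda_j\ge-1/2$ gives $2+\mu\lambda_j\le3(1+\mu\lambda_j)$. Therefore
$$2\Delta-G(\mu)\ge2G(\mu/2)-G(\mu)=\sum_j\frac{\alpha_j\mu^2}{(1+\mu\lambda_j)(2+\mu\lambda_j)}\ge\frac{D(\mu)}3 .$$

For the third, the $j$-th coordinate of $e_\mu(u)$ in the eigenbasis is a constant times $\mu/(1+\mu\lambda_j)$. This factor is nonnegative and increasing on $M$. Apply $(a-a')^2\le a^2-a'^2$, valid for $0\le a'\le a$, to each coordinate. ∎

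**Proposition 2.2.** *There is a vector $Z$, jointly Gaussian with $X$, such that $\mathbb E\Psi(Z)\le0$ and $\mathbb E\|X-Z\|^2\le2\Delta(u,\Sigma)$.*

*Proof.* If $f(0)\le0$, take $Z=X$. If $f$ has a root $\mu\in M$, take $Z=z_\mu(X)$, for which $\mathbb E\|X-Z\|^2=D(\mu)=G(\mu)$. Otherwise $f>0$ on $M$, and there are two cases.

- Suppose that $M=[0,\bar\mu]$. Then $B$ has a unit eigenvector $v$ with eigenvalue $-1/(2\bar\mu)$. Take
$$Z=z_{\bar\mu}(X)+\sqrt{2\bar\mu f(\bar\mu)}\;\xi v,$$
with $\xi\sim\mathcal N(0,1)$ independent of $X$. Then $\mathbb E\Psi(Z)=0$ and $\mathbb E\|X-Z\|^2=D(\bar\mu)+2\bar\mu f(\bar\mu)\le2G(\bar\mu)$. This is the counterpart of the degenerate case of [1].
- Suppose that $M=[0,\infty)$. Then $D(\mu)\le\Delta$ and $0<f(\mu)\le\Delta/\mu$. The vectors $z_\mu(X)$ are thus bounded in $L^2$, and they lie in the finite-dimensional space of affine functions of $X$. Take for $Z$ a limit point as $\mu\to\infty$. ∎

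The next result passes from an averaged constraint to a Euclidean distance.

**Proposition 2.3.** *If $\Sigma\preceq\tau I$, then for all $s\ge0$,*
$$\Pr\Big[\operatorname{dist}(X,S)>16\sqrt{\Delta(u,\Sigma)}+(3+s)\sqrt\tau\Big]\le e^{-s^2/2}.$$

*Proof.* Take $Z$ from Proposition 2.2. After diagonalization, $Y=\Psi(Z)-\mathbb E\Psi(Z)$ is a sum of independent terms $Y_j=a_j(\xi_j^2-1)+b_j\xi_j$, with $\xi_j\sim\mathcal N(0,1)$. They satisfy
$$\mathbb EY_j^4=60a_j^4+60a_j^2b_j^2+3b_j^4\le15(2a_j^2+b_j^2)^2=15(\mathbb EY_j^2)^2,$$
and hence $\mathbb EY^4\le15(\mathbb EY^2)^2$. A centred variable with $\mathbb EY^4\le\kappa(\mathbb EY^2)^2$ is nonpositive with probability at least $1/(4\kappa)$ [20, Lemma 2.1]. Thus $\Pr[Z\in S]\ge1/60$.

By Markov's inequality, $\|X-Z\|>16\sqrt\Delta$ has probability at most $1/128$. With $\Phi$ the standard normal distribution function, we get
$$\Pr\big[\operatorname{dist}(X,S)\le16\sqrt\Delta\big]\ge\tfrac1{60}-\tfrac1{128}>\Phi(-3).$$
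The Gaussian isoperimetric inequality [12] states that if a set has standard Gaussian measure at least $\Phi(a)$, then its closed $s'$-neighbourhood has measure at least $\Phi(a+s')$. The map $\xi\mapsto\operatorname{dist}(u+\Sigma^{1/2}\xi,S)$ is $\sqrt\tau$-Lipschitz. Take $s'=3+s$ and use $1-\Phi(s)\le e^{-s^2/2}$. ∎

### 2.3 Searching for a covariance

Given a mean $u\in C$, Algorithm 1 looks for a small covariance for which every $\Delta_i$ is small. Each unsuccessful attempt records a move of $u$.

> **Algorithm 1** (covariance search at $u$). Let $\beta=\sqrt{\ln(N+1)/J}$. For $j=1,\dots,J$:
>
> 1. Set $E_j=\exp(-\beta\sum_{l<j}H_l)$ and $\Sigma_j=R^2E_j/(1+\operatorname{tr}E_j)$.
> 2. If $\Sigma_j$ has a unit eigenvector $v$ with eigenvalue above $4\sigma$, set $H_j=vv^\top$. Record the move $u\mapsto u\pm\sqrt\sigma\,v$, whose sign is to be drawn uniformly.
> 3. Otherwise, if $\Delta_i(u,\Sigma_j)>4\delta^2$ for some $i$, take the smallest solution of $G(\mu)=4\delta^2$ for that set. Set $H_j=A_\mu$ and record the move $u\mapsto u-e_\mu(u)/2$.
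> 4. Otherwise, *succeed* and return $\Sigma=\Sigma_j$.
>
> If the loop ends, *fail* and return the $J$ recorded moves.

Ties are broken by a fixed rule, so the search is deterministic. For a target $x^*$, define
$$F(u)=\exp\big(-\|x^*-u\|^2/(2\sigma)\big).$$

**Proposition 2.4.** *Suppose that the search fails at $u\in C$, and let $u'$ result from a uniformly chosen recorded move. Then $\mathbb EF(u')\ge\frac54F(u)$ for every target.*

*Proof.* Put $w=x^*-u$, and let $u'_j$ be the result of move $j$. We claim that
$$\frac{\mathbb EF(u_j')}{F(u)}\ge\frac32+\frac{\langle H_j,ww^\top-\Sigma_j\rangle}{4\sigma}. \tag{3}$$
For a move from step 2, the left-hand side is
$$e^{-1/2}\cosh\frac{v^\top w}{\sqrt\sigma}\ge\frac12+\frac{(v^\top w)^2}{4\sigma},$$
and (3) follows from $\langle H_j,\Sigma_j\rangle>4\sigma$.

For a move from step 3, write $e=e_\mu(u)$. By (1), $\varphi_\mu(x^*)\le\delta^2$. Expanding with (2) and subtracting $\varphi_\mu(u)+\langle A_\mu,\Sigma_j\rangle=4\delta^2$ gives
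$$-2e^\top w\ge3\delta^2+\langle H_j,ww^\top-\Sigma_j\rangle .$$
Proposition 2.1(1) gives $\|e\|^2\le4\delta^2$. Hence
$$\frac{F(u'_j)}{F(u)}=\exp\Big(\frac{-2e^\top w-\|e\|^2/2}{4\sigma}\Big)\ge1+\frac{\delta^2+\langle H_j,ww^\top-\Sigma_j\rangle}{4\sigma}.$$
This implies (3), because $\delta^2\ge2\sigma$.

We now use the regret bound for matrix multiplicative weights [4]. For symmetric $d\times d$ matrices with $\|H_j\|\le1$ and for $0<\beta\le1$, the trace-one matrices $P_j\propto\exp(-\beta\sum_{l<j}H_l)$ satisfy
$$\sum_{j=1}^J\langle H_j,P_j-P\rangle\le\beta J+\frac{\ln d}\beta\qquad\text{for all }P\succeq0\text{ with }\operatorname{tr}P=1 .$$
Pad each $H_j$ with a zero row and column, so that $d=N+1$. Take $P=\operatorname{diag}(ww^\top/R^2,\,1-\|w\|^2/R^2)$. We obtain
$$\frac1J\sum_j\langle H_j,\Sigma_j-ww^\top\rangle\le2R^2\sqrt{\frac{\ln(N+1)}J}\le\sigma .$$
The average of (3) is therefore at least $\frac32-\frac14$. ∎

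### 2.4 Linking a covariance to a target

A successful search already yields nearly feasible points, by Proposition 2.3. For Section 3 this is not enough, because we need points into which a prescribed target can be deformed.

**Definition 2.1.** A pair $(u,\Sigma)$ is *linked* to $x^*$ if
$$\Delta_i\big(u+a(x^*-u),\,(1-a^2)\Sigma\big)\le8\delta^2\qquad\text{for all }i\text{ and all }a\in[0,1].$$

The algorithm cannot test this property. When it fails, however, a random step *away* from one of the sets makes progress.

The *escape move* draws a pair $(i,\ell)$ uniformly, with $1\le i\le p$ and $\ell$ an integer in $[0,144R^4/\delta^4]$. If $\|e_\mu(u)\|^2=\ell\zeta^2$ has a solution $\mu\in M$ for the set $S_i$, the move is $u\mapsto u+e_\mu(u)/6$. Otherwise $u$ is unchanged. By Proposition 2.1(3), the vector $e_\mu(u)$ does not depend on which solution is used.

**Proposition 2.5.** *Suppose that the search at $u\in C$ returns $\Sigma$, and that $(u,\Sigma)$ is not linked to the target $x^*$. Then the result $u'$ of the escape move satisfies $\mathbb EF(u')\ge\frac54F(u)$.*

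*Proof.* Put $w=x^*-u$. There are a set $S_i$ and $\mu\in M$ such that, with $e=e_\mu(u)$, the quadratic polynomial
$$h(a)=\varphi_\mu(u)+2a\,e^\top w+a^2w^\top A_\mu w+(1-a^2)\langle A_\mu,\Sigma\rangle$$
exceeds $8\delta^2$ somewhere on $[0,1]$. We have $h(0)=G(\mu)\le4\delta^2$ and $h(1)=\varphi_\mu(x^*)\le\delta^2$. Thus $h$ is concave and lies below its tangent at $0$. With $s=8\delta^2-G(\mu)\ge4\delta^2$, this gives $2e^\top w\ge s$.

Since $\Delta_i(u,\Sigma)\le4\delta^2$, Proposition 2.1(2) gives $\|e\|^2\le3s$. Consequently
$$\|w-e/6\|^2\le\|w\|^2-\frac s6+\frac s{12}\le\|w\|^2-\frac{\delta^2}3 .$$
Also $\|e\|^2\le6e^\top w$, so $\|e\|\le6R$. The integer $\ell=\lfloor\|e\|^2/\zeta^2\rfloor$ is therefore in the permitted range.

By continuity, there is $\mu'\in[0,\mu]$ for which $e'=e_{\mu'}(u)$ has squared norm $\ell\zeta^2$. By Proposition 2.1(3), $\|e-e'\|\le\zeta$. Hence
$$\|w-e'/6\|^2\le\|w\|^2-\frac{\delta^2}3+\frac{R\zeta}3+\frac{\zeta^2}{36}\le\|w\|^2-\frac{\delta^2}7 .$$
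The pair $(i,\ell)$ is drawn with probability at least $\delta^4/(145pR^4)$. It multiplies $F$ by at least $\exp(\delta^2/(14\sigma))=200pR^4/\delta^4$. Since $F\ge0$ and $200/145>5/4$, the result follows. ∎

### 2.5 The complete sampler

> **Algorithm 2** (sampler). Set $u=0$ and repeat:
>
> 1. Run Algorithm 1 at $u$.
> 2. With probability $1/5$, stop and return $(u,g)$. Here $g\sim\mathcal N(0,\Sigma)$ if the search succeeded, and $g=0$ otherwise.
> 3. Apply the escape move if the search succeeded, and a uniformly chosen recorded move if it failed. Replace $u$ by the projection of the result onto $C$.

**Theorem 2.6.** *Algorithm 2 has expected cost $O(pJN^3)$. For every target $x^*$, with probability at least*
$$\big(200\,pR^4/\delta^4\big)^{-8R^2/\delta^2},$$
*the arc*
$$\gamma(\omega)=u+(x^*-u)\cos\omega+g\sin\omega,\qquad0\le\omega\le\pi/2, \tag{4}$$
*which joins $x^*$ to $u+g$, satisfies $\operatorname{gap}(\gamma(\omega))\le50\delta$ for all $\omega$.*

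*Proof.* The expected number of searches is five, which gives the cost.

Let $u^0,u^1,\dots$ be the walk without step 2. The algorithm stops it at an independent time $\nu$, with $\Pr[\nu=k]=\frac15(\frac45)^k$. Let $k^*\le\infty$ be the first index at which the search succeeds with a pair linked to $x^*$, and put $a_k=\mathbb E[F(u^k)\mathbf 1_{k^*\ge k}]$.

The event $\{k^*>k\}$ is determined by $u^0,\dots,u^k$. On this event, Proposition 2.4 or Proposition 2.5 applies at $u^k$. Projecting onto $C$ does not decrease $F$, and $F\le1$. Therefore
$$a_{k+1}\ge\tfrac54\,\mathbb E[F(u^k)\mathbf 1_{k^*>k}]\ge\tfrac54\big(a_k-\Pr[k^*=k]\big).$$
Iterating, and using $a_k\le1$, we obtain
$$e^{-7\Lambda R^2/\delta^2}\le F(0)=a_0\le\sum_{k\ge0}\big(\tfrac45\big)^k\Pr[k^*=k]=5\Pr[\nu=k^*].$$

Condition now on $\nu=k^*$ and on the linked pair $(u,\Sigma)$. For fixed $\omega$, the vector $\gamma(\omega)$ is Gaussian, with the mean and covariance of Definition 2.1 for $a=\cos\omega$. Apply Proposition 2.3 with $\tau=4\sigma$ and $s=\sqrt{2\Lambda}$. Since $\Lambda>5$, for each $i$ we have
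$$\operatorname{dist}(\gamma(\omega),S_i)\le16\sqrt8\,\delta+\frac{2(3+\sqrt{2\Lambda})}{\sqrt{14\Lambda}}\,\delta\le47\delta,$$
except with probability $e^{-\Lambda}$.

There are at most $3R/\delta$ multiples of $\delta/R$ in $[0,\pi/2]$. The bound holds for all of them and all $i$, except with probability $3/200$. Moreover $\operatorname{tr}\Sigma\le R^2$, so $\|g\|\le2R$ except with probability $1/4$. Outside these two events, $\gamma$ is $3R$-Lipschitz, and its gap is at most $50\delta$ everywhere. The total probability of success is at least $\frac1{10}e^{-7\Lambda R^2/\delta^2}\ge e^{-8\Lambda R^2/\delta^2}$. ∎

The probability in Theorem 2.6 depends neither on $N$ nor on the coefficients of the $\Psi_i$. We record two consequences.

**Corollary 2.7.** *Let $C$ be the ball of radius $r$ about $0$, let $\Omega=C\cap S_1\cap\dots\cap S_p$ be nonempty, and let $0<\varepsilon\le1$.*

1. *A point of $C$ with gap at most $\varepsilon r$ can be found at expected cost $(2p/\varepsilon)^{O(1/\varepsilon^2)}N^3\log(2N)$.*
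2. *The set $\Omega$ meets at most $(2p/\varepsilon)^{O(1/\varepsilon^2)}$ connected components of $\{\operatorname{gap}\le\varepsilon r\}$.*

*Proof.* Add $C$ to the list of sets, and take $R=2r$ and $\delta=\varepsilon r/100$. For the first claim, repeat Algorithm 2 until $u+g$ is within $50\delta$ of all the sets, and project this point onto $C$. For the second, each component that meets $\Omega$ contains $u+g$ with at least the probability in Theorem 2.6, and these events are disjoint. ∎

## 3 Projection onto a chain of quadrics

### 3.1 Problem formulation

Let $T\ge2$ and $x=(x_1,\dots,x_T)\in(\mathbb R^n)^T$. For each $t<T$, we are given quadratic sets $S_{t,1},\dots,S_{t,m}\subseteq\mathbb R^{2n}$. The projection of a point $x^0$ is the problem
$$\min_x\ \|x-x^0\|^2\qquad\text{s.t.}\quad(x_t,x_{t+1})\in S_{t,i}\ \text{ for all }t,i. \tag{5}$$
Constraints on a single state are a special case. The dispatch problem of [1] has this form with $m=O(n)$, with one set for each balance quadric, power bound and ramping inequality.

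Let $\Omega$ be the feasible set of (5), and put
$$\operatorname{gap}(x)=\max_{t,i}\operatorname{dist}\big((x_t,x_{t+1}),S_{t,i}\big),\qquad\Omega_r=\{x\in\Omega:\ \max_t\|x_t-x^0_t\|\le r\}.$$

Two direct uses of Section 2 fail. The whole trajectory lies in a ball of radius $r\sqrt T$, so treating it as one vector costs an exponential in $T$. Solving short windows independently gives pieces that need not fit together, as the constraints $x_t^2=1$ and $x_{t+1}=x_t$ show.

### 3.2 Portals

By translating and scaling, we assume that $x^0=0$ and $r=1$. Given $0<\varepsilon\le1$, let
$$L=\lceil15000/\varepsilon\rceil,\qquad\delta=1/L,\qquad R=\sqrt{48L}.$$
Let $h=\lceil(T-1)/(2L)\rceil$. We append unconstrained periods so that the horizon is $1+2Lh$, and discard them at the end. The *checkpoints* are the periods $t_j=1+2Lj$, for $j=0,\dots,h$. The *window* $W_j$ consists of the periods $t$ with $|t-t_j|\le L$. For $j<h$, let $I_j=\{t_j,\dots,t_{j+1}\}$.

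A *trial* on an interval $I$ of at most $2L+1$ periods first draws radii $\rho_t\in\{0,\delta,2\delta,\dots,1\}$, independently and uniformly for $t\in I$. It then runs Algorithm 2 in $(\mathbb R^n)^I$, with $C$ the product of the balls of radius $2$ about $0$, and with the following sets:

- the constraints of (5) whose two periods are in $I$;
- the sets $\{\|x_t\|\le\rho_t\}$ for $t\in I$;
- possibly two *pins*, which are sets of the form $\{x_t=a\}$.

Regarding a set as a cylinder in the larger space does not change distances to it. The diameter of $C$ is at most $R$, and there are at most $9mL$ inequalities.

For the analysis, fix $x^*\in\Omega_1$, extended by zero on the appended periods. Let $\rho^*_t$ be $\|x_t^*\|$ rounded up to a multiple of $\delta$. Consider a trial with tolerance $\delta$ or $60\delta$, and a point that is a target of this trial when $\rho=\rho^*$ on $I$. We call the trial *good* for that point if $\rho=\rho^*$ on $I$ and the conclusion of Theorem 2.6 holds. This happens with probability at least
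$$q=(L+1)^{-(2L+1)}\big(1800\,mL\,(48L^3)^2\big)^{-384L^3}=(2m/\varepsilon)^{-O(1/\varepsilon^3)}. \tag{6}$$

Consider a trial on $W_j$ with tolerance $\delta$ and without pins. If it returns $(u,g)$, its *portal* is the state $u_{t_j}+g_{t_j}\in\mathbb R^n$.

**Proposition 3.1.** *For each $j$, let $a_j$ be the portal of a trial on $W_j$ that is good for the restriction of $x^*$. Then there is a trajectory $\tilde x$ such that*
$$\tilde x_{t_j}=a_j\ \text{ for all }j,\qquad\|\tilde x_t\|\le\rho_t^*+50\delta\ \text{ for all }t,\qquad\operatorname{gap}(\tilde x)\le58\delta .$$

*Proof.* Let $\gamma^j$ be the arc (4) of the trial on $W_j$, with blocks $\gamma^j_t$. For $t\in W_j$, define
$$\omega_t=\frac\pi2\Big(1-\frac{|t-t_j|}L\Big),\qquad\tilde x_t=\gamma^j_t(\omega_t).$$
Two consecutive windows share one period. There $\omega_t=0$, and both definitions give $x_t^*$. At $t=t_j$ we have $\omega_t=\pi/2$, so $\tilde x_{t_j}=a_j$. The bound on $\|\tilde x_t\|$ holds because the arc stays within $50\delta$ of $\{\|x_t\|\le\rho_t^*\}$.

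Let $(u,g)$ be the output of the trial on $W_j$. For $t\in W_j$, we have $\|x^*_t-u_t\|\le3$ and $\|g_t\|\le\|u_t\|+\|\gamma^j_t(\pi/2)\|\le4$. Each block $\gamma_t^j$ is therefore $5$-Lipschitz in $\omega$.

Any two periods $t,t+1$ lie in a common window $W_j$. The pair $(\gamma^j_t(\omega_t),\gamma^j_{t+1}(\omega_t))$ is within $50\delta$ of every $S_{t,i}$. It differs from $(\tilde x_t,\tilde x_{t+1})$ only in the second block, and by at most $5\pi\delta/2\le8\delta$. ∎

The trajectory $\tilde x$ returns to $x^*$ between any two checkpoints, so the errors do not accumulate over the horizon.

### 3.3 Dynamic programming over the portals

> **Algorithm 3** (projection onto a chain). Given $0<\eta\le1/2$, let $K=\lceil q^{-1}\ln(2T/\eta)\rceil$.
>
> 1. For each $j$, run $K$ independent trials on $W_j$, with tolerance $\delta$ and without pins. Let $\mathcal P_j$ be the list of their portals.
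> 2. For each $j<h$ and each $(a,a')\in\mathcal P_j\times\mathcal P_{j+1}$, run $K$ independent trials on $I_j$, with tolerance $60\delta$ and with the pins $x_{t_j}=a$ and $x_{t_{j+1}}=a'$. Keep the point $y=u+g$ if it is within $3000\delta$ of all the sets of its trial.
> 3. In each kept point, replace the first and last states by $a$ and $a'$. Then move every state towards $0$ by $6001\delta$, stopping at $0$. The result $\hat y$ is an edge from $a$ to $a'$, of weight $\sum_{t_j<t\le t_{j+1}}\|\hat y_t\|^2$. If $j=0$, add $\|\hat y_1\|^2$ to the weight.
> 4. Return the concatenation of the edges of a lightest path from $\mathcal P_0$ to $\mathcal P_h$, or `None` if there is no path.

We state the main result in the original coordinates.

**Theorem 3.2.** *Let $r>0$, $0<\varepsilon\le1$ and $0<\eta\le1/2$. For arbitrary quadratic sets $S_{t,i}$, Algorithm 3 has the following properties.*

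1. *Any returned trajectory $x$ satisfies $\max_t\|x_t-x_t^0\|\le r$ and $\operatorname{gap}(x)\le\varepsilon r$.*
2. *If $\Omega_r\ne\emptyset$, then with probability at least $1-\eta$ a trajectory is returned, and*
$$\|x-x^0\|\le\operatorname{dist}(x^0,\Omega_r).$$
3. *The expected cost is $(2m/\varepsilon)^{O(1/\varepsilon^3)}\,T\log^3(T/\eta)\,n^3\log(2n)$, with an absolute implied constant.*

*Proof.* We keep the normalization $x^0=0$ and $r=1$.

In step 3, each end state is replaced by a point within $3000\delta$ of it, and no constraint involves both end states. After the replacement, the point is therefore within $6000\delta$ of each constraint, and its states have norms at most $\rho_t+6000\delta$. After the shrinking, it is within
$$6000\delta+6001\sqrt2\,\delta<15000\delta\le\varepsilon$$
of each constraint, and
$$\|\hat y_t\|\le\max(\rho_t-\delta,0)\le1. \tag{7}$$
Two edges that meet at a portal have the same state there, namely the shrunken portal. A path thus defines a trajectory, whose squared norm is the weight of the path. Every constraint of (5) lies within one interval $I_j$. This proves the first claim.

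For the second claim, let $x^*$ have minimal norm in the compact set $\Omega_1$. For each $j$, the probability that no trial on $W_j$ is good for $x^*$ is at most $(1-q)^K\le\eta/(2T)$. Suppose that every window has a good trial. Select the first one in each window, and let $a_j$ and $\tilde x$ be as in Proposition 3.1. They depend only on the outcome of step 1.

The restriction of $\tilde x$ to $I_j$ lies in $C$. When $\rho=\rho^*$, it is a target for the trials of step 2 with pins $a_j$ and $a_{j+1}$. Conditionally on step 1, one of these trials is good, except with probability $\eta/(2T)$. A good trial is kept, since $50\cdot60\delta=3000\delta$. By (7), its edge satisfies $\|\hat y_t\|\le\|x_t^*\|$ for all $t\in I_j$.

There are $2h+1\le2T$ failure events. Outside them, the graph contains a path of weight at most $\|x^*\|^2$. Discarding the appended periods does not increase the norm.

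Finally, there are $O(TK^3)$ trials and edges. Each trial has dimension $N\le(2L+1)n$ and, by Theorem 2.6, expected cost $(mL)^{O(1)}n^3\log(2n)$. The graph is layered, so a lightest path is found in linear time. The third claim now follows from (6). ∎

### 3.4 Comparison

Table 1 compares the available approaches to (5). If a true projection lies in $\Omega_r$, then Theorem 3.2 also gives, with probability $1-\eta$, a lower bound on the optimal value. In [1], such bounds come from a general-purpose global solver.

*Table 1: Methods for problem (5).*

| Method | Cost | Guarantee |
|---|---|---|
| Splitting methods [1] | Polynomial per iteration | At best local convergence or stationarity |
| Few-quadrics algorithms [6, 10, 19] | Exponential in $mT$ | Global |
| Grids, bounded treewidth [11] | Exponential in $n$ | Global, approximately feasible |
| Algorithm 3 | Polynomial in $n,m,T$ for fixed $\varepsilon$ | Global, gap at most $\varepsilon r$ |

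### 3.5 Extensions and applications

The objective can be any sum of quadratic stage costs, convex or not. Linear dynamics define affine subspaces, so this covers optimal control of linear systems under nonconvex quadratic constraints.

**Corollary 3.3.** *Let $x^0=0$ and $\Omega_1\ne\emptyset$. Let $c_1,\dots,c_T$ be quadratic functions with values in $[0,1]$ on the unit ball. With the cost and the probability of Theorem 3.2, one can find $x$ such that $\max_t\|x_t\|\le1$, $\operatorname{gap}(x)\le\varepsilon$ and*
$$\frac1T\sum_tc_t(x_t)\le\min_{x'\in\Omega_1}\frac1T\sum_tc_t(x'_t)+\varepsilon .$$

*Proof.* Enlarge each state to $(x_t,s_t)\in\mathbb R^{n+1}$, and add the constraints
$$\|x_t\|^2\le1,\qquad1+c_t(x_t)\le\|x_t\|^2+s_t^2 .$$
A minimizer $x^*$ extends to a feasible point whose states have squared norms $1+c_t(x_t^*)\le2$. Theorem 3.2, with radius $\sqrt2$, returns a point with
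$$\sum_t(\|x_t\|^2+s_t^2)\le T+\sum_tc_t(x^*_t).$$
By considering $c_t(x)\pm c_t(-x)$, we see that the quadratic and linear parts of $c_t$ have norm at most $1$. The new constraint functions are thus $O(1)$-Lipschitz on the ball of radius $2\sqrt2$. It follows that $1+c_t(x_t)\le\|x_t\|^2+s_t^2+O(\varepsilon)$ for each $t$. Sum these inequalities, project each $x_t$ onto the unit ball, and rescale $\varepsilon$ by an absolute constant. ∎

Under an error bound, exact feasibility is reached at a linear rate. The assumption below is a form of subtransversality. For general closed sets, subtransversality does not even ensure local convergence of alternating projections [16].

**Corollary 3.4.** *Let $\Omega_r\ne\emptyset$ and $\kappa\ge1$. Suppose that for every $x$ with $\max_t\|x_t-x_t^0\|\le2r$, there is $x'\in\Omega$ with $\max_t\|x_t-x_t'\|\le\kappa\operatorname{gap}(x)$. Then one call to Algorithm 3 with accuracy $\varepsilon/(2\kappa)$, followed by calls with the fixed accuracy $1/(2\kappa)$, produces with probability at least $1-\eta$ a sequence $x^k\to x^\infty\in\Omega$ such that*
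$$\max_t\|x^k_t-x^\infty_t\|\le2^{1-k}\varepsilon r\quad(k\ge1),\qquad\|x^\infty-x^0\|\le\operatorname{dist}(x^0,\Omega_r)+\varepsilon r\sqrt T .$$

*Proof.* Give the $k$-th call the failure probability $2^{-k}\eta$, and put $r_k=2^{-k}\varepsilon r$. The first call returns $x^1$ with $\operatorname{gap}(x^1)\le r_1/\kappa$.

Suppose that $\operatorname{gap}(x^k)\le r_k/\kappa$. Then some feasible trajectory is within $r_k$ of $x^k$ in every period. A call centred at $x^k$ with radius $r_k$ returns $x^{k+1}$, which is within $r_k$ of $x^k$ in every period and has gap at most $r_{k+1}/\kappa$. Since $\sum_{k\ge1}r_k=\varepsilon r\le r$, the iterates stay in the region where the error bound holds. Summing the steps gives both estimates. ∎

## 4 Lower bounds

We show that two features of Theorem 3.2 cannot be removed, already for a single period. The statements concern Turing machines and rational data. By the exponential time hypothesis (ETH) we mean its version for randomized algorithms.

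First, the degree of the polynomial must grow as $\varepsilon\to0$.

**Proposition 4.1.** *Assume ETH. For no function $\psi$ is there an algorithm that, on inputs of size $s$, distinguishes in time $\psi(\varepsilon)\,s^{o(1/\varepsilon^2)}$ between $\Omega_r\neq\emptyset$ and $\{\operatorname{gap}\le\varepsilon r\}=\emptyset$. This holds even for the intersection of a polytope and a Cartesian product of spheres.*

*Proof.* Under ETH, the existence of a $k$-clique in a graph with $\nu$ vertices cannot be decided in time $\psi(k)\nu^{o(k)}$ [13]. Given such a graph, choose a perfect square $d=O(\log\nu)$ with $e^{d/8}>\nu$. Assign to the vertices $a$ vectors $c_a\in\{\pm1/\sqrt d\}^d$, with $c_a^\top c_b\le1/2$ for $a\ne b$. A greedy choice works, because by Hoeffding's inequality each vector excludes at most a fraction $e^{-d/8}$ of the candidates.

Let $\delta=1/30$, and let $V$ consist of the points of $(\delta/\sqrt d)\mathbb Z^d$ within $\delta$ of the unit sphere. Then $|V|=2^{O(d)}=\nu^{O(1)}$, and every unit vector is within $\delta$ of $V$. On $(y_1,\dots,y_k)\in(\mathbb R^d)^k$, impose
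$$\|y_j\|=1,\qquad v^\top y_j\le\max_av^\top c_a\quad(v\in V),\qquad c_a^\top y_j+c_b^\top y_l\le\tfrac32 .$$
The last constraint is imposed for all $j\ne l$ and all vertices $a,b$ that are equal or nonadjacent. A clique $a_1,\dots,a_k$ gives the feasible point $y_j=c_{a_j}$, of norm $\sqrt k$.

Conversely, suppose that $y$ has gap at most $\delta$. Each $y_j$ is within $\delta$ of a unit vector, which is within $\delta$ of some $v\in V$. Hence $v^\top y_j\ge1-\delta-\delta(1+\delta)$. The half-space indexed by $v$ then gives a vertex $a_j$ with $v^\top c_{a_j}\ge1-4\delta$, and so $c_{a_j}^\top y_j\ge1-6\delta$. If $a_j$ and $a_l$ were equal or nonadjacent, we would have $2-12\delta\le\frac32+\sqrt2\,\delta$, which is false. The vertices $a_j$ therefore form a clique.

Take $x^0=0$, $r=\lceil\sqrt k\rceil$ and $\varepsilon=\delta/r$. Then $1/\varepsilon^2=O(k)$ and $s=(k\nu)^{O(1)}$. ∎

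Second, a box has to be treated as a list of half-spaces. The Euclidean distance to the whole box cannot be controlled.

**Proposition 4.2.** *There is $\varepsilon_0>0$ for which the following problem is NP-hard. Given a box, an ellipsoidal quadric and $r>0$, distinguish the case where the two sets meet within distance $r$ of the origin from the case where no point is within $\varepsilon_0r$ of both.*

*Proof.* For some $c_0\in(0,1)$, it is NP-hard to tell whether the maximum cut of a cubic graph on $n$ vertices is at least $k$ or at most $k-c_0n$ [9]. Let $B$ be the graph Laplacian plus the identity, so that $I\preceq B\preceq7I$. By convexity, the maximum of $x^\top Bx$ on the box $[-1,1]^n$ is $4\operatorname{maxcut}+n$. Take the quadric $x^\top Bx=4k+n$ and $r^2=n$.

If $\operatorname{maxcut}\ge k$, the quadric meets the box. If a point is within $\varepsilon_0r\le r$ of both sets, there are $y$ in the box and $z$ on the quadric with $\|z-y\|\le2\varepsilon_0\sqrt n$. Then
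$$4k-4\operatorname{maxcut}\le z^\top Bz-y^\top By\le7\|z-y\|\,\|z+y\|\le56\,\varepsilon_0n .$$
Any $\varepsilon_0<c_0/14$ separates the two cases. ∎

## 5 Conclusion

We have shown that the projection onto a chain of arbitrary quadratic constraints can be approximated globally, to any fixed relative gap, at a cost polynomial in the dimension, the number of constraints and the horizon. This includes the intersection of a ramping polytope and a Cartesian product of quadrics that motivated [1]. The main step is a sampler whose output is joined to any prescribed solution by a nearly feasible arc, with a probability that does not depend on the dimension. These samples replace the exponentially large grid of classical dynamic programming.

The result is a complexity statement. Its constants are very large, it is proved in an exact arithmetic model, and we do not claim that Algorithm 3 competes with splitting methods in practice.

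Two questions remain open. The exponent $\varepsilon^{-2}$ of Corollary 2.7 matches Proposition 4.1, whereas for long horizons the right exponent lies between $\varepsilon^{-2}$ and $\varepsilon^{-3}$. It is also natural to ask whether the random moves of Section 2 can be turned into a practical restart rule for the methods of [1].
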